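# When Is PCA with Outliers Tractable? An Approximation Scheme for Every Rank, and the Reach of Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA with outliers asks for the $r$-dimensional subspace that best fits $n$ points after $z$ of them are discarded. The known approximation schemes take time exponential in $r$. The known polynomial-time algorithms for incoherent data tolerate only few arbitrary outliers, and lose factors that grow with $r$ or $n$. We show that the complexity is governed by the *influence* $\kappa$ of the solution, the total leverage of its $z$ most influential inliers. This quantity extends the (reciprocal) significance ratio of Huang, Liu and Ding from clusters to subspaces.

We give a deterministic $(1+\epsilon)$-approximation that uses no extra dimension and discards exactly $z$ points. Its running time is $2^{\mathrm{poly}(\kappa/\epsilon)}n^{O(\kappa/\epsilon^3)}$ times a fixed polynomial, for every rank and with no assumption on the noise or the spectrum. Under the Exponential Time Hypothesis, any finite approximation requires an exponent linear in $\kappa$.

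We also show that, on significant instances, a small uniform sample preserves any approximation ratio up to a factor $1+\epsilon$. This holds for both PCA and projective clustering with exactly $z$ outliers, and the significance threshold is sharp.

## 1 Introduction

Principal component analysis (PCA) is the standard way to summarize high-dimensional data, but one corrupted point can change its output arbitrarily. In *PCA with outliers* we may discard $z$ of the $n$ points, and we minimize the sum of squared distances from the others to an $r$-dimensional subspace. It is NP-hard even to decide whether the optimum is zero, so no finite approximation is possible in polynomial time in general.

**Approximation algorithms** therefore pay a price. The problem can be solved exactly in time $n^{O(d^2)}$ in $\mathbb R^d$ [1], and within $1+\epsilon$ in time $n^{O(r\log r/\epsilon^2)}\mathrm{poly}(d)$ [2]. The polynomial-time algorithm of [3] uses extra dimensions and discards extra points.

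**Recovery algorithms** assume instead that the inliers are *incoherent*, i.e., all their leverage scores are at most $1/m$, where $m=(n-z)/(\mu r)$. Outlier Pursuit [4] is exact on noiseless data if $z/m\le 9/121$. If $z/m\le9/1024$, it tolerates noise but amplifies it by $O(\sqrt n)$. The thresholding method of [5] requires $z/m\le1/128$ and amplifies the noise by $O(\sqrt r)$, which gives an $O(r)$-approximation. Once $z\ge m$, the subspace need not be unique, and no recovery guarantee of this kind can hold.

A similar ratio appears in clustering. Huang, Liu and Ding [6] showed that the performance of **uniform sampling** for center-based clustering with outliers depends on the *significance* of the instance, the size of the smallest optimal cluster divided by $z$. They asked whether such a measure exists for PCA with outliers and for projective clustering with outliers. We answer both questions. For PCA, the measure also turns out to determine the computational complexity.

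**Our contributions and key ideas.** If each inlier is moved to its cluster center, a point of a cluster $C$ gets leverage score $1/|C|$ (for linearly independent centers). So leverage is the subspace counterpart of inverse cluster size. We define the *influence* of a solution as the sum of the $z$ largest leverage scores of its inliers. It is always at most $\min\{r,z\}$, and it is at most $z/m$ on incoherent data.

1. **An approximation scheme for every rank (Theorem 1).** In time $2^{\mathrm{poly}(\kappa/\epsilon)}n^{O(\kappa/\epsilon^3)}$ times a fixed polynomial, we come within $1+\epsilon$ of every solution of influence at most $\kappa$. This is a PTAS whenever the outlier fraction is $O(1/(\mu r))$, **for any constant in the $O(\cdot)$**, including the range where recovery is impossible. To our knowledge, no approximation scheme for unbounded rank was known for any constant value of $z/m$.

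2. **A matching lower bound (Theorem 2).** Under the Exponential Time Hypothesis (ETH), the exponent must be linear in $\kappa$, even for noiseless instances with $\mu\le2$.

3. **Uniform sampling (Theorems 3 and 4).** Consider projective clustering with $k$ flats of dimension $j$, with sensitivity in place of leverage. If $z\le(1-\gamma)m$, then $\tilde O\big(k(j+1)\frac nm\gamma^{-2}\epsilon^{-10}\big)$ uniform samples turn any $c$-approximation into a $(1+\epsilon)c$-approximation with exactly $z$ outliers. The factor $\frac nm\gamma^{-2}$ is necessary, and for $z\ge m-1$ every algorithm must read $\Omega(n)$ points.

Together, the first and third results give a PTAS for PCA with $z\le(1-\gamma)m$ outliers whose running time does not depend on $n$ (Corollary 1).

The key idea in Theorem 1 is to avoid searching for the subspace, which has too many degrees of freedom. We search for a quadratic form that ranks the points by how badly they fit. We show that a good enough form can be described by the input together with $O(\kappa/\epsilon^3)$ indices and $\mathrm{poly}(\kappa/\epsilon)$ further bits.

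**Remark 1.** Theorem 1 is a complexity result. Its constants are large, and the methods of [4, 5] are much faster where they apply. We do not claim that the powers of $1/\epsilon$, or the factor $k(j+1)$ in the sample size, are optimal.

### 1.1 Other related works

**PCA with outliers.** Hardt and Moitra [7] gave algorithms for noiseless data in general position, together with hardness results. Deshpande and Pratap [8] obtained multiplicative guarantees with extra dimensions, assuming the outliers do not dominate the cost. Rahmani and Atia [9] analyzed random column sampling for exact recovery.

**Uniform sampling and large clusters.** For $k$-median with large clusters and no outliers, uniform sampling gives a constant-factor approximation [10] and even a $(1+\epsilon)$-approximation [11]. With exactly $z$ outliers, the $k$-median/means bounds of [6] lose a constant factor and an additive term depending on the cluster diameters. The case $j=0$ of Theorem 3 removes both losses. Jiang and Zhou [12] gave a constant-factor reduction from $k$-means with outliers to $k$-means when all clusters are larger than $z$. Ding [13] gave sublinear algorithms for enclosing problems that discard extra points.

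**Techniques that we borrow.** Our scores are ridge leverage scores [14]. Capping leverage by reweighting rows is due to Cohen et al. [15]. Rank-one updates with a log-determinant potential are classical in ellipsoidal rounding [16] and kernel learning [17]. Tilting a distribution by a determinant is the idea behind volume sampling [18]. The sensitivity of projected points was studied in [19], and random projections were used to bound sample sizes in [20].

### 1.2 Preliminaries

The input $P=(a_1,\dots,a_n)$ forms the rows of a matrix $A\in\mathbb R^{n\times d}$. For $J\subseteq[n]$, let $A_J$ be the corresponding submatrix and $\Sigma(J)=\sum_{i\in J}a_ia_i^\top$. In running-time statements, $A$ is an integer matrix of bit length $|A|$. Samples are drawn independently and uniformly.

**Definition 1 (Projective clustering and PCA with outliers).** Let $q\in\{1,2\}$. Let $\mathcal F$ be a family of *shapes*, each a union of at most $k$ flats of dimension at most $j$. The goal is to find $W\in\mathcal F$ minimizing $\mathrm{cost}^{-z}(P,W)$, the sum of the $n-z$ smallest values $\mathrm{dist}(a_i,W)^q$. *PCA with outliers* is the case where $q=2$ and $\mathcal F$ consists of the linear subspaces of dimension at most $r$.

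A **fit** $(I,L)$ is a set $I$ of $n-z$ inliers and a matrix $L$ whose rows $\ell_i$, $i\in I$, lie on a common shape. Its **error** is $\Delta=\sum_{i\in I}\|a_i-\ell_i\|^q$, and we write $Z=[n]\setminus I$. The least error of a fit equals the optimal cost.

For PCA, let $\mathrm{tail}_r(X)$ be the sum of the squared singular values of $X$ after the $r$ largest. The problem is then to choose a set $T$ of size $z$ minimizing $\mathrm{tail}_r(A_{[n]\setminus T})$.

**Definition 2 (Influence).** Let the columns of $U$ be an orthonormal basis of the column space of $L$, and let $u_i$ be the rows of $U$. The *leverage score* of $i$ is $\|u_i\|^2$. The *influence* of the fit is the largest total leverage of at most $z$ inliers.

**Definition 3 ($(m,\gamma)$-Significant fit).** Let $1\le m\le n-z$ and $0<\gamma\le1$. For a shape $W$, put $D_i=\mathrm{dist}(\ell_i,W)^q$ and $D=\sum_{i\in I}D_i$. The fit is *$(m,\gamma)$-significant* if, for every $W\in\mathcal F$, each $D_i$ is at most $D/m$, and any $z$ of the $D_i$ sum to at most $(1-\gamma)D$.

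**Remark 2.** If $z\le(1-\gamma)m$, the second condition follows from the first. The first condition holds in the following cases.

- **$k$-median/means.** Take $m$ to be the smallest cluster size.
- **PCA.** It suffices that all leverage scores are at most $1/m$. Indeed, if $L=UB$ and $Q$ projects onto $W^\perp$, then $D_i=\|u_i^\top BQ\|^2\le\|u_i\|^2D$.
- **$k$ flats, $q=2$.** Suppose the $\ell_i$ form clusters of at least $N$ points. Suppose also that on each cluster, for every affine function $f$, the value $f^2$ never exceeds $K$ times its mean, and is below $\theta$ times its mean on at most a $1/(4k)$ fraction. The squared distance to a flat is a sum of such squares. By Markov's inequality, it is below $\theta/2$ times its mean on at most a $1/(2k)$ fraction. So on half of the cluster, $D_i$ is at least $\theta/2$ times the least of the $k$ means, while it never exceeds $K$ times that mean. Hence $m=\theta N/(4K)$ works.

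Section 3 uses four standard tools.

**Fact 1 (Relative approximations [21, 22]).** Consider a family of ranges on $[n]$ with VC dimension $v$, and let $\nu,p,\eta\in(0,1]$. There is an absolute constant $C$ such that a sample of size $s\ge C\big(v\log\frac2p+\log\frac1\eta\big)/(\nu^2p)$ has the following property with probability at least $1-\eta$. For every range $X$, the fraction of the sample in $X$ differs from $|X|/n$ by at most $\nu\max\{|X|/n,p\}$.

**Fact 2 ([23]).** The sets defined by a conjunction of $k$ polynomial inequalities of bounded degree with $K$ real parameters have VC dimension $O(K\log 2k)$.

**Fact 3 (Subspace embedding [24]).** A scaled Gaussian matrix with $O\big((v+\log\frac1\zeta)/\epsilon^2\big)$ rows preserves all norms in a fixed $v$-dimensional subspace within $1\pm\epsilon$, with probability at least $1-\zeta$.

**Fact 4 (Matrix Chernoff [25]).** Suppose a sum of independent positive semidefinite $r\times r$ matrices, each of norm at most $1/m$, has expectation $\sigma\,\mathrm{Id}$. Then it is $\succeq\frac\sigma2\mathrm{Id}$ with probability at least $1-re^{-\sigma m/8}$.

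## 2 PCA with outliers

**High-level idea.** Let $L$ be the unknown low-rank part of the inliers, and put $G=\lambda\,\mathrm{Id}+L^\top L$ for a small $\lambda$. The quantity $\lambda a_i^\top G^{-1}a_i$ is always at least the squared distance from $a_i$ to the row space of $L$. On any $z$ inliers together, it exceeds their error by at most $\lambda\kappa$. So it suffices to know these scores within $1\pm\epsilon$ and to discard the $z$ largest.

We approach $G$ in the potential
$$\Phi(M)=\mathrm{tr}(G^{-1}M)-\log\det(G^{-1}M)-d,$$
which is nonnegative for every $M\succ0$. If $M$ misjudges some point, a rank-one update at that point lowers $\Phi$ by $\Omega(\epsilon^2)$. The main task is to find a starting matrix with $\Phi=O(\kappa/\epsilon)$, although the outliers may have arbitrary lengths.

To do this, we first set aside a small set of points that contains all harmful outliers. One correctly guessed outlier exposes $\Omega(z/\kappa)$ outliers, so $O(\kappa)$ guesses suffice. We then rebuild, from a short description, the contribution of the inliers that were set aside.

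### 2.1 The Algorithm

We assume $z\ge1$, and that $1/\epsilon\ge2$ is an integer. To "guess" means to branch over all possibilities.

> **Algorithm 1: PCA Outliers**
>
> **Input:** $A$, $z$, an integer $\kappa\ge1$, $\epsilon$, and a bound $\bar\Delta>0$ on the error.
>
> Put $\beta=\kappa/\epsilon$, $\lambda=\bar\Delta/\beta$ and $\tau=4\kappa/z$. For weights $w\in[0,1]^n$, let
> $$M_w=\lambda\,\mathrm{Id}+\sum_iw_ia_ia_i^\top,\qquad y_i=\sqrt{w_i}\,M_w^{-1/2}a_i .$$
> To *balance* means: while some $i$ has $\|y_i\|^2>\tau$, halve that $w_i$.
>
> 1. **Set aside.** Start from $w=(1,\dots,1)$ and balance. Guess at most $16\kappa$ indices. For each guessed $i'$ in turn, set $w_i=0$ simultaneously for all $i$ with $|\langle y_i,y_{i'}\rangle|\ge1/(4z)$, and then balance. Let $Y=\{i:w_i<1\}$. Abandon the branch if $\tau|Y|>10^4\beta^3$.
> 2. **Rebuild.** Let $g=\lceil4\tau^2|Y|^2\rceil$.
>    - (a) If $|Y|\le g$, guess $J\subseteq Y$ and put $C_0=\Sigma(J)$. Otherwise take a prime $p\in[|Y|,2|Y|]$, and list the points of $Y$, padded with zero vectors, as $(c_x)_{x\in\mathbb Z_p}$. Guess $x,x'\in\mathbb Z_p$ and $J\subseteq[g]$, and put $C_0=\frac pg\sum_{l\in J}c_{x+lx'}c_{x+lx'}^\top$.
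>    - (b) Guess at most $31\beta$ indices $i$ with integer weights $\omega_i\in[n]$, and put $C_1=\sum\omega_ia_ia_i^\top$.
>    - (c) Put $M=\lambda\,\mathrm{Id}+\Sigma([n]\setminus Y)+C_0+C_1$.
> 3. **Calibrate.** Guess at most $124\beta/\epsilon^2$ pairs $(i,t)$ with $a_i\ne0$ and $t=\pm\epsilon/2$. For each in turn, replace $M$ by $M+t\,a_ia_i^\top/(a_i^\top M^{-1}a_i)$.
> 4. Let $T$ consist of the $z$ indices with the largest $a_i^\top M^{-1}a_i$.
>
> **Output** the list of the sets $T$ over all branches.

**Theorem 1.** Given $A$, $r$, $z$, an integer $\kappa\ge1$ and $\epsilon\in(0,1)$, a deterministic algorithm computes, in time
$$2^{O((\kappa/\epsilon)^6)}\;n^{O(\kappa/\epsilon^3)}\;\mathrm{poly}(|A|),$$
a set $T$ of exactly $z$ indices such that
$$\mathrm{tail}_r(A_{[n]\setminus T})\le(1+\epsilon)\,\|A_I-L\|_F^2$$
for every fit $(I,L)$ of rank at most $r$ and influence at most $\kappa$.

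**Remark 3.** The subspace is obtained by ordinary PCA on the remaining points. The fit in Theorem 1 need not be optimal, so the theorem also covers a planted matrix with arbitrary noise. Algorithm 1 never uses $r$: one list serves all ranks.

We prepare the proof with five lemmas. Fix $I$ and a matrix $U$ with orthonormal columns and rows $u_i$, $i\in I$, such that at most $z$ rows always have total squared norm at most $\kappa$. Put
$$B=U^\top A_I,\qquad E=A_I-UB .$$
Let $e_i$ be the rows of $E$, and let $V$ be the row space of $B$. We assume $\|E\|_F^2\le\bar\Delta$, so that $\|E\|_F^2/\lambda\le\beta$. Define
$$G=\lambda\,\mathrm{Id}+B^\top B,\qquad G'=\lambda\,\mathrm{Id}+\Sigma(I),\qquad h_i=a_i^\top G^{-1}a_i ,$$
and let $\Phi$ be the potential for this $G$. Since $U^\top E=0$, we have $G'=G+E^\top E$. Also $\mathrm{tr}(G^{-1}E^\top E)\le\beta$.

**Lemma 1.** Every $i\in[n]$ satisfies $\mathrm{dist}(a_i,V)^2\le\lambda h_i$, and every $i\in I$ satisfies $h_i\le\|u_i\|^2+\|e_i\|^2/\lambda$. Consequently,
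$$\sum_{i\in J}h_i\le2\beta+\frac\tau4|J|\qquad\text{for all }J\subseteq I.\tag{1}$$

*Proof.* The matrix $G$ preserves $V$ and acts as $\lambda\,\mathrm{Id}$ on $V^\perp$. This gives the first claim. For $i\in I$ and any $x$, the Cauchy–Schwarz inequality gives
$$\langle a_i,x\rangle^2=\big(\langle u_i,Bx\rangle+\langle e_i,x\rangle\big)^2\le\big(\|u_i\|^2+\|e_i\|^2/\lambda\big)\,x^\top Gx .$$
Taking $x=G^{-1}a_i$ proves the second claim. Finally, $\sum_{i\in J}\|u_i\|^2\le\kappa\max\{1,|J|/z\}\le\beta+\tau|J|/4$, which yields (1). ∎

**Lemma 2.** Some branch of Step 1 is not abandoned and satisfies $\mathrm{tr}\big(G^{-1}\Sigma(Z\setminus Y)\big)\le9\beta$.

*Proof.* Balancing terminates because $\|y_i\|^2\le w_i\|a_i\|^2/\lambda$. We always have $\sum_iy_iy_i^\top\preceq\mathrm{Id}$.

*The guesses.* Suppose that, after balancing, $\sum_{i\in Z}y_iy_i^\top$ has an eigenvalue greater than $1/2$. Then so does the Gram matrix of $(y_i)_{i\in Z}$. Hence some $i'\in Z$ has $\sum_{i\in Z}|\langle y_i,y_{i'}\rangle|>1/2$.

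The terms smaller than $1/(4z)$ contribute at most $1/4$, and every term is at most $\tau$. So guessing $i'$ sets to zero more than $1/(4\tau)=z/(16\kappa)$ outlier weights that were positive. After at most $16\kappa$ such guesses, we reach a balanced $w$ with
$$\sum_{i\in Z}w_ia_ia_i^\top\preceq\tfrac12M_w .\tag{2}$$
Since $\sum_i\langle y_i,y_{i'}\rangle^2\le\|y_{i'}\|^2\le\tau$, each guess sets at most $16z^2\tau=64\kappa z$ weights to zero. Thus at most $1024\kappa^2z$ weights are zero.

*The size of $Y$.* Every $i$ with $0<w_i<1$ has $\|y_i\|^2>\tau/2$. This holds just after the last halving of $w_i$, and lowering other weights can only increase $\|y_i\|$.

Put $J=Y\cap I$, $N=\lambda\,\mathrm{Id}+\Sigma(I\setminus J)$ and $H=\sum_{i\in J}w_ia_ia_i^\top$. Then $N+H\preceq M_w$ and $N+H\preceq G'$. Therefore
$$\sum_{i\in J}\|y_i\|^2\le\mathrm{tr}\big((N+H)^{-1}H\big)=d-\mathrm{tr}\big((N+H)^{-1}N\big)\le d-\mathrm{tr}(G'^{-1}N).$$
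The last expression equals $\mathrm{tr}\big(G'^{-1}\Sigma(J)\big)\le\sum_{i\in J}h_i$. By (1),
$$\frac\tau2\big(|J|-1024\kappa^2z\big)\le2\beta+\frac\tau4|J| .$$
So $\tau|Y|\le\tau|J|+\tau z\le8\beta+8192\kappa^3+4\kappa\le10^4\beta^3$.

*The remaining outliers.* Let $C=\Sigma(Z\setminus Y)$. By (2), $M_w\preceq2G'$ and $C\preceq\frac12M_w\preceq G'$. Hence $\mathrm{tr}(G'^{-1}C)\le2\,\mathrm{tr}(M_w^{-1}C)\le2\tau z=8\kappa$. Since $G^{-1}-G'^{-1}\succeq0$,
$$\mathrm{tr}(G^{-1}C)\le8\kappa+\mathrm{tr}\big((G^{-1}-G'^{-1})G'\big)=8\kappa+\mathrm{tr}(G^{-1}E^\top E)\le9\beta.\qquad∎$$

The next two lemmas use the inequality $t-\log(1+t)\le t^2$, valid for $t\ge-1/2$.

**Lemma 3.** After the branch of Lemma 2, some branch of Step 2 has $\Phi(M)\le31\beta$.

*Proof.* Split $Y\cap I$ into the *light* part $Y_0$, where $h_i\le\tau/2$, and the *heavy* part $Y_1$. By (1), $\sum_{Y_1}h_i\le2\beta+\frac12\sum_{Y_1}h_i$. So $\sum_{Y_1}h_i\le4\beta$.

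*Light points.* We claim that some choice of $C_0$ makes
$$\Xi=G^{-1/2}\big(C_0-\Sigma(Y_0)\big)G^{-1/2}$$
satisfy $\|\Xi\|_F\le1/2$. If $|Y|\le g$, take $J=Y_0$.

Otherwise choose $x,x'$ uniformly, and let $J$ contain those $l$ for which position $x+lx'$ holds a point of $Y_0$. Since $g<p$, these $g$ positions are uniform and pairwise independent. Thus $\Xi$ is the centered sum of $g$ pairwise independent matrices, each of Frobenius norm at most $\frac pg\cdot\frac\tau2$. It follows that
$$\mathbb E\|\Xi\|_F^2\le\frac{(p\tau/2)^2}{g}\le\frac{\tau^2|Y|^2}g\le\frac14,$$
which proves the claim.

Let $\bar M$ be the matrix obtained in Step 2(c) if $C_1$ is replaced by $\Sigma(Y_1)$. Then
$$G^{-1/2}\bar MG^{-1/2}=\mathrm{Id}+\Xi+\Psi,\qquad\Psi=G^{-1/2}\big(E^\top E+\Sigma(Z\setminus Y)\big)G^{-1/2}\succeq0 .$$
By Lemma 2, $\mathrm{tr}\,\Psi\le10\beta$. Consequently $\bar M\succeq G/2$, and
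$$\Phi(\bar M)\le\mathrm{tr}\,\Psi+\mathrm{tr}\,\Xi-\log\det(\mathrm{Id}+\Xi)\le10\beta+\tfrac14 .$$

*Heavy points.* For $i\in Y_1$, put $\omega_i=\lceil1/h_i\rceil\le\lceil2/\tau\rceil\le n$ and $t_i=a_i^\top\bar M^{-1}a_i\le2h_i$. Let $\xi_i$ be independent Bernoulli variables with means $1/\omega_i$, and let $\mathbb P$ be their joint law. Let $M_\xi$ be the matrix obtained with $C_1=\sum_{Y_1}\xi_i\omega_ia_ia_i^\top$.

The determinant of $M_\xi$ is affine in each $\xi_i$, so $\mathbb E\det M_\xi=\det\bar M$. Thus
$$\mathbb Q(\xi)=\mathbb P(\xi)\,\frac{\det M_\xi}{\det\bar M}$$
is a probability distribution. For the same reason,
$$\mathbb Q(\xi_i=1)=\frac1{\omega_i}\cdot\frac{\det\big(\bar M+(\omega_i-1)a_ia_i^\top\big)}{\det\bar M}=\frac{1+(\omega_i-1)t_i}{\omega_i}\le3h_i .$$
Since $(\omega_i-1)h_i\le1$, this gives
$$\mathbb E_{\mathbb Q}\,\mathrm{tr}(G^{-1}M_\xi)-\mathrm{tr}(G^{-1}\bar M)=\sum_{Y_1}(\omega_i-1)t_ih_i\le2\sum_{Y_1}h_i .$$
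Moreover, $\mathbb E_{\mathbb Q}\log(\det M_\xi/\det\bar M)=\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\ge0$. Altogether,
$$\mathbb E_{\mathbb Q}\Big[\Phi(M_\xi)+\sum_i\xi_i\Big]\le\Phi(\bar M)+5\sum_{Y_1}h_i\le31\beta .$$
Both terms in the bracket are nonnegative. So some outcome uses at most $31\beta$ indices and has $\Phi(M_\xi)\le31\beta$. ∎

**Lemma 4.** If $\Phi(M)\le31\beta$ before Step 3, then some branch ends with $(1-\epsilon)\hat h_i\le h_i\le(1+\epsilon)\hat h_i$ for all $i\in[n]$, where $\hat h_i=a_i^\top M^{-1}a_i$.

*Proof.* Suppose that $a_i\neq0$ and $|h_i/\hat h_i-1|>\epsilon$. Update at $i$, choosing $t=\pm\epsilon/2$ with the sign opposite to that of $h_i/\hat h_i-1$. The matrix stays positive definite because $t>-1$. Its determinant is multiplied by $1+t$, so $\Phi$ changes by
$$t\Big(\frac{h_i}{\hat h_i}-1\Big)+t-\log(1+t)\le-\frac{\epsilon^2}2+\frac{\epsilon^2}4=-\frac{\epsilon^2}4 .$$
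Since $\Phi\ge0$, this can happen at most $124\beta/\epsilon^2$ times. ∎

**Lemma 5.** The list of Algorithm 1 contains a set $T$ with
$$\sum_{i\notin T}\mathrm{dist}(a_i,V)^2\le\frac{1+\epsilon}{1-\epsilon}\big(\|E\|_F^2+\epsilon\bar\Delta\big).$$

*Proof.* Follow the branch of Lemmas 2–4. The sets $Z\setminus T$ and $T\cap I$ have the same size, which is at most $z$. No value $\hat h_i$ on the first set exceeds a value on the second. By Lemmas 1 and 4,
$$\sum_{i\in Z\setminus T}\mathrm{dist}(a_i,V)^2\le\frac{1+\epsilon}{1-\epsilon}\sum_{i\in T\cap I}\lambda h_i\le\frac{1+\epsilon}{1-\epsilon}\Big(\lambda\kappa+\sum_{i\in T\cap I}\|e_i\|^2\Big).$$
Each $i\in I\setminus T$ contributes at most $\|e_i\|^2$, and $\lambda\kappa=\epsilon\bar\Delta$. ∎

*Proof (of Theorem 1).* Let $\Gamma=\max\{2,\|A\|_F^2\}$. For any $J$, the nonzero eigenvalues of $A_JA_J^\top$ are at most $\Gamma$, and their product is a positive integer. So $\mathrm{tail}_r(A_J)$ is either zero or at least $\Gamma^{-n}$. In particular, it can be computed within a factor $1+\epsilon$ in polynomial time.

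Run Algorithm 1 for every power of two $\bar\Delta\in[\Gamma^{-n}/16,2\Gamma]$. Return the listed $T$ with the smallest computed tail.

Given a fit $(I,L)$, take $U$ from Definition 2. Then $\dim V\le r$ and $\|E\|_F^2\le\min\{\Gamma,\|A_I-L\|_F^2\}$. There are two cases.

- If $\|E\|_F^2\ge\Gamma^{-n}/16$, some $\bar\Delta$ lies in $[\|E\|_F^2,2\|E\|_F^2]$. Lemma 5 then gives a tail of at most $(1+O(\epsilon))\|E\|_F^2$.
- Otherwise, Lemma 5 with the smallest $\bar\Delta$ gives a tail of at most $\frac92\bar\Delta<\Gamma^{-n}$. This tail must be zero.

Rescaling $\epsilon$ proves the guarantee.

Steps 1, 2 and 3 have $n^{O(\kappa)}$, $2^{O(\beta^6)}n^{O(\beta)}$ and $n^{O(\beta/\epsilon^2)}$ branches, respectively. Each weight is halved polynomially many times. All tests involve only the rational numbers $w_i$ and $a_i^\top M^{-1}a_{i'}$. In Step 3 we maintain $M^{-1}$ over a common denominator by the Sherman–Morrison formula. Each update multiplies the bit length by at most a constant, which the stated running time absorbs. ∎

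### 2.2 The Exponent Must Be Linear in the Influence

**Theorem 2.** Assume ETH. There is a constant $c_0>0$ such that, for every sufficiently large integer $\kappa$, no algorithm running in time $O(|A|^{c_0\kappa})$ achieves a finite approximation ratio on all instances that have a fit of error zero and influence at most $\kappa$. This holds even if the fit has incoherence $\mu\le2$.

*Proof.* We use the standard encoding of subset sums by the weird moment curve [26]. By the sparsification lemma [27] and the textbook reduction from 3-SAT, there is a $\delta>0$ such that Subset Sum with $t$ numbers of $O(t)$ bits has no $O(2^{\delta t})$-time algorithm.

Split the numbers evenly into groups $0,\dots,\kappa-1$, and put $Q=(\kappa+1)^\kappa$. For each distinct subset sum $v$ of group $l$, create the number $vQ+(\kappa+1)^l$. Let $\theta=v^*Q+\sum_l(\kappa+1)^l$, where $v^*$ is the target. Reading digits in base $\kappa+1$ shows that $\kappa$ of the created numbers sum to $\theta$ if and only if the instance is solvable. Replace each number $x$ by $\kappa x-\theta$. We obtain $N\le\kappa2^{\lceil t/\kappa\rceil}$ distinct integers, and must decide whether $\kappa$ of them sum to zero. We may assume $N\ge\kappa+2$.

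Let $C$ be the $\kappa\times N$ matrix with a column $(1,x,\dots,x^{\kappa-2},x^\kappa)^\top$ for each of these integers. Any $\kappa-1$ columns are independent. Each maximal minor is a Vandermonde determinant times the sum of the corresponding integers. If $\mathrm{rank}\,C<\kappa$, the answer is yes.

Otherwise, let the columns of $A'\in\mathbb Z^{N\times(N-\kappa)}$ be a basis of $\ker C$, and put $r=N-\kappa-1$. Deleting $\kappa$ rows of $A'$ lowers its rank exactly when a nonzero vector of $\ker C$ is supported on those rows. This happens exactly when their integers sum to zero, and the rank then becomes $r$.

Form $A$ by repeating each row $m=N$ times, and put $z=\kappa m$. Discarding $z$ points removes all copies of at most $\kappa$ rows. So the optimum is zero if and only if the instance is solvable. In that case all inlier leverage scores are at most $1/m$. Hence the influence is at most $\kappa$, and $\mu\le(N-\kappa)/r\le2$.

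For fixed $\kappa$, the construction takes time $O(N^{c_1})$ with an absolute constant $c_1$. Running the supposed algorithm within its time bound and testing for zero cost would solve Subset Sum in time $2^{O((c_0+1/\kappa)t)}$. This is a contradiction for small $c_0$ and large $\kappa$. ∎

## 3 Projective clustering with outliers

**High-level idea.** We use the sample-and-solve framework of [6], with an outlier budget slightly above its proportional share. A small sample cannot estimate the cost, because a few unseen inliers may carry all of it. It can estimate how many points lie beyond each distance from a shape. This gives a good solution that discards $z+t$ points, with $t\ll m$.

Significance then lets us take $t$ inliers back. Each of them pays its own error, which the fit pays as well, plus the distance from $\ell_i$ to our shape. The latter terms are negligible, because $t\ll m$ points can carry only a small share of $D$.

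### 3.1 The Algorithm

> **Algorithm 2: Uni-Projective Outliers**
>
> **Input:** $P$, $z$, $m$, $\gamma$, and parameters $\epsilon\in(0,1/4]$, $\eta\in(0,1)$.
>
> 1. Let $R=1+z/m$, and let $C$ be a large absolute constant. Draw a uniform sample $S$ of size
> $$s=\Big\lceil C\,k(j+1)\,R\,\frac nm\,\epsilon^{-10}\gamma^{-2}\log^4\frac{kn}{m\epsilon\gamma\eta}\Big\rceil .$$
> 2. Let $\sigma=s/n$ and $\hat z=\lceil\sigma(z+\epsilon^2\gamma m)\rceil$. Run any $c$-approximation algorithm on $S$ with $\hat z$ outliers.
>
> **Output** the shape $W$ found in Step 2.

**Theorem 3.** Suppose $P$ has an $(m,\gamma)$-significant fit of error $\Delta$. With probability at least $1-\eta$, Algorithm 2 returns a shape with
$$\mathrm{cost}^{-z}(P,W)\le(1+O(\epsilon))\,c\,\Delta .$$

**Remark 4.** The sample size depends on $n$, $z$ and $m$ only through their ratios, and it does not depend on $d$. If $z\le m$, then $R\le2$.

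We first fix notation. Put
$$t=\hat z/\sigma-z,\qquad b=\epsilon^3\gamma m,\qquad\nu=\frac{b}{7Rm}.$$
Since $\sigma\epsilon^2\gamma m\ge1$, we have $\epsilon^2\gamma m\le t\le2\epsilon^2\gamma m$. Hence $t+b\le3\epsilon^2\gamma m\le\gamma m/2$, and $z+t+b\le Rm\le n$.

For a list $x$ of numbers in $[0,\infty]$, let $N_x(u)$ count its entries greater than $u$, and define
$$F_v(x)=\int_0^\infty\big(N_x(u)-v\big)_+\,du .$$
This is the sum of $x$ after removing its $v$ largest entries, fractionally if $v$ is not an integer. It is convex and nonincreasing in $v$. Directly from the definition,
$$N_x(u)\le\alpha N_{x'}(u/\theta)+a\ \text{ for all }u>0\quad\Longrightarrow\quad F_{\alpha v+a}(x)\le\alpha\theta\,F_v(x').\tag{3}$$

Let $\rho_i=\|a_i-\ell_i\|^q$ for $i\in I$, and $\rho_i=\infty$ for $i\in Z$. Let $x_i=\mathrm{dist}(a_i,W)^q$. A subscript $S$ restricts a list to the sample. Put $f(v)=F_{z+v}(\rho)$, so that $f(0)=\Delta$. The only property of Step 2 that we use is
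$$F_{\hat z}(x_S)\le c\,F_{\hat z}(\rho_S).\tag{4}$$
It holds because the shape containing the $\ell_i$ is a feasible solution on $S$.

**Lemma 6.** With probability at least $1-\eta/4$, we have $F_{\hat z}(\rho_S)\le\sigma(1+\nu)f(t-b)$, and $S$ contains at least $\sigma(z-\nu Rm)$ points of $Z$.

*Proof.* Apply Fact 1 with $p=Rm/n$ to the nested ranges $\{i:\rho_i>u\}$. One of these ranges is $Z$, which gives the second claim. We also obtain
$$N_{\rho_S}(u)\le\sigma(1+\nu)N_\rho(u)+\sigma\nu Rm\quad\text{for all }u.$$
Now apply (3) with $v=z+t-b$, noting that $\sigma(1+\nu)v+\sigma\nu Rm\le\hat z$. ∎

**Lemma 7.** For any rule that computes $W$ from $S$, with probability at least $1-3\eta/4$,
$$F_{z+t+b}(x)\le(1+2\nu)(1+\epsilon)^2\,F_{\hat z}(x_S)/\sigma .$$

*Proof.* Let $\zeta=\eta\nu m/(8kn)$. For the analysis only, draw scaled Gaussian maps $\Pi:\mathbb R^d\to\mathbb R^{d_1}$ and $\Pi':\mathbb R^{d_1}\to\mathbb R^{d_2}$, independently of each other and of $(S,W)$. Here
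$$d_1=O\big((j+1+\log\tfrac1\zeta)/\epsilon^2\big),\qquad d_2=O\big(\epsilon^{-2}\log\tfrac1\zeta\big).$$
For each flat $W_l$ of $W$, let $\psi_l(y)$ be $y$ minus its projection onto $\Pi W_l$. This is an affine map. Put $\tilde x_i=\min_l\|\Pi'\psi_l(\Pi a_i)\|^q$, and call $i$ *distorted* unless $x_i/(1+\epsilon)\le\tilde x_i\le(1+\epsilon)x_i$.

Condition on $(S,W)$. Apply Fact 3, with accuracy $\epsilon/10$, first to the span of $a_i-W_l$ and then to the vector $\psi_l(\Pi a_i)$. It shows that $i$ is distorted with probability at most $2k\zeta$. By Markov's inequality, with probability at least $1-\eta/2$, at most $\nu m$ points of $P$ and at most $\sigma\nu m$ points of $S$ are distorted.

Next condition on $\Pi$ alone, so that $S$ is still a uniform sample. Whatever $W$ and $\Pi'$ are, the set $\{i:\tilde x_i>u\}$ has the form
$$\{i:\ \|H_l\Pi a_i-c_l\|^2>u'\ \text{ for all }l\le k\},\qquad H_l\in\mathbb R^{d_2\times d_1},\ c_l\in\mathbb R^{d_2}.$$
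By Fact 2, these ranges have VC dimension $O(kd_1d_2\log2k)$. So $s$ is large enough for Fact 1 to hold with $p=Rm/n$ and failure probability $\eta/4$.

Suppose both events occur. Let $n'$ and $s'$ count the points of $P$ and of $S$ with $\tilde x_i>u/(1+\epsilon)$. Then
$$N_x(u)\le n'+\nu m,\qquad n'\le(1+2\nu)\frac{s'}\sigma+2\nu Rm,\qquad s'\le N_{x_S}\Big(\frac u{(1+\epsilon)^2}\Big)+\sigma\nu m .$$
Hence $N_x(u)\le\frac{1+2\nu}\sigma N_{x_S}\big(u/(1+\epsilon)^2\big)+5\nu Rm$. Apply (3) with $v=\hat z$, noting that $(1+2\nu)(z+t)+5\nu Rm\le z+t+b$.

The resulting inequality does not involve $\Pi$ or $\Pi'$. So it holds with the stated probability over $(S,W)$. ∎

**Lemma 8.** For every $W\in\mathcal F$, the quantity $X=F_{z+t+b}(x)$ satisfies
$$\mathrm{cost}^{-z}(P,W)\le X+(1+\epsilon)\big(\Delta-f(t+b)\big)+24\epsilon(X+\Delta).$$

*Proof.* Write $X=\sum_iw_ix_i$, where $w\in[0,1]^n$ and $\sum_i(1-w_i)=z+t+b$. By Definition 3,
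$$\sum_{i\in I}(1-w_i)D_i\le(1-\gamma)D+(t+b)\frac Dm\le\Big(1-\frac\gamma2\Big)D .$$
Since $D_i\le2(x_i+\rho_i)$, it follows that $\frac\gamma2D\le\sum_{i\in I}w_iD_i\le2(X+\Delta)$.

At least $t+b$ of the removed weight lies on $I$. So we can choose $v_i\in[0,1-w_i]$, supported on $I$, with $\sum_iv_i=t+b$. The weights $w+v$ remove exactly $z$, and therefore
$$\mathrm{cost}^{-z}(P,W)\le X+\sum_iv_ix_i .$$
For $i\in I$, the triangle inequality gives $x_i\le(1+\epsilon)\rho_i+\frac2\epsilon D_i$. The lemma now follows from
$$\sum_{i\in I}v_i\rho_i\le\Delta-f(t+b)\qquad\text{and}\qquad\sum_{i\in I}v_iD_i\le3\epsilon^2\gamma D\le12\epsilon^2(X+\Delta).\qquad∎$$

*Proof (of Theorem 3).* By Lemmas 6 and 7 and inequality (4), we have $X\le(1+O(\epsilon))\,c\,f(t-b)$ with probability at least $1-\eta$. Lemma 8 then gives
$$\mathrm{cost}^{-z}(P,W)\le(1+O(\epsilon))\,c\,\big(\Delta+f(t-b)-f(t+b)\big).$$
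Since $f$ is convex and nonnegative,
$$f(t-b)-f(t+b)\le\frac{2b}{t+b}\,f(0)\le2\epsilon\Delta.\qquad∎$$

For PCA, Theorem 1 can serve as the algorithm in Step 2.

**Corollary 1.** Suppose an instance of PCA with outliers has an $(m,\gamma)$-significant fit of error $\Delta$ whose leverage scores are at most $1/m$. With probability at least $1-2\eta$, one can compute from $S$ alone a subspace of dimension at most $r$ with cost at most $(1+O(\epsilon))\Delta$. The running time is $2^{\mathrm{poly}(R/\epsilon)}s^{O(R/\epsilon^3)}$ times a polynomial in the bit length of $S$.

In particular, if $m=(n-z)/(\mu r)$ and $z\le(1-\gamma)m$, then $R\le2$ and $s=\tilde O(\mu r^2\epsilon^{-10}\gamma^{-2})$.

*Proof.* Assume the event of Lemma 6. Let $I'$ consist of the $s-\hat z$ sample points with the smallest $\rho_i$. They are all inliers, because $F_{\hat z}(\rho_S)$ is finite. The number of sampled inliers outside $I'$ is at most $\sigma(t+\nu Rm)\le\sigma m/4$.

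By Fact 4, the sum of $u_iu_i^\top$ over all sampled inliers is $\succeq\frac\sigma2\mathrm{Id}$ with probability at least $1-\eta$. The sum over $I'$ is then $\succeq\frac\sigma4\mathrm{Id}$. So the matrix with rows $(\ell_i)_{i\in I'}$ has leverage scores at most $4/(\sigma m)$.

This is a fit of $S$ with error $F_{\hat z}(\rho_S)$ and influence at most $4\hat z/(\sigma m)\le4R$. Theorem 1 with $\kappa=\lceil4R\rceil$ therefore yields (4) with $c=1+\epsilon$. ∎

### 3.2 The Threshold Is Sharp

**Theorem 4.** Let $m\ge2$, $r\ge1$ and $z\ge1$ be integers, and let $n=rm+z$. Consider an algorithm that, with probability at least $2/3$, achieves a finite approximation ratio on every PCA instance having a fit of error zero with leverage scores at most $1/m$.

1. If $z=(1-\gamma)m<m$ and the algorithm only draws uniform samples, it needs $\Omega\big(\frac nm\gamma^{-2}\big)$ of them.
2. If $z\ge m-1$, it must read at least $n/3$ points in the worst case, even if it chooses them adaptively.

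The same instances give these bounds for $k$-median/means with $k=r$ clusters of size $m$.

*Proof.* For the first claim, take orthonormal vectors $v_1,\dots,v_{r+1}$. Let $P_0$ have $m$ copies of each of $v_1,\dots,v_r$ and $z$ copies of $v_{r+1}$. Let $P_1$ exchange the roles of $v_r$ and $v_{r+1}$. Each instance has exactly one solution of cost zero, and the two solutions differ. So the algorithm must distinguish $P_0$ from $P_1$. The squared Hellinger distance between single samples is $O\big((\sqrt m-\sqrt z)^2/n\big)=O(\gamma^2m/n)$, which proves the claim.

For the second claim, use $m-1$ copies in place of $z$, and put the other $z-m+1$ outliers on new orthogonal directions. The zero-cost solutions are again unique and different, but $P_0$ and $P_1$ now differ in a single point. Order both by the same random permutation. An algorithm that reads $Q$ points meets that point with probability at most $Q/n$, and otherwise behaves identically on both inputs. Its two success probabilities thus sum to at most $1+Q/n$, so $Q\ge n/3$. ∎

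## 4 Future Work

For PCA with outliers on incoherent data, the ratio $z/m$ separates three regimes:

- If it is bounded below one by a constant, a small uniform sample suffices.
- If it is any larger constant, a constant fraction of the input must be read, but a PTAS exists.
- As it grows, the exponent of the running time must grow linearly with it, under ETH.

We do not know whether $\epsilon$ can be removed from the exponent of $n$ on incoherent instances. It is also open whether the sample size in Corollary 1 can be made nearly linear in $\mu r$, and whether Theorem 1 has an analogue for unsquared distances.

## Appendix A: Extensions

Lemma 5 bounds the cost of the specific subspace $V$. This lets us impose structure on the solution by scaling columns. In both extensions below, nonzero costs are at least $2^{-\mathrm{poly}(|A|)}$, so $\bar\Delta$ can be guessed as in Theorem 1.

### A.1 For affine subspaces

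Suppose the rows of $L$ lie on an $r$-dimensional flat, and measure the influence on the matrix $[\mathbf 1,L]$. Apply Algorithm 1 to $[N\mathbf 1,A]$, with an integer $N\ge\|A\|_F/\sqrt\epsilon$. In the analysis, let $U$ span the columns of $[\mathbf 1,L]$. Then $\|E\|_F\le\|A_I-L\|_F$, and
$$V=\{(tN,\ t\bar a+v):t\in\mathbb R,\ v\in V_0\},$$
where $\bar a$ is the mean of the inliers and $\dim V_0\le r$. By the Cauchy–Schwarz inequality, every point $a$ satisfies
$$\mathrm{dist}(a,\bar a+V_0)^2\le\big(1+\|\bar a\|^2/N^2\big)\,\mathrm{dist}\big((N,a),V\big)^2 .$$
The factor is at most $1+\epsilon$. So Theorem 1 also holds for affine PCA with outliers.

### A.2 For least trimmed squares

Given integer data $(X,y)$, least trimmed squares minimizes the sum of the $n-z$ smallest values $(y_i-\langle b,x_i\rangle)^2$. Let $I$ be an optimal inlier set, and suppose $X_I$ has influence at most $\kappa$. The vector $b=X_I^+y_I$ has norm at most $2^{\mathrm{poly}(|X|+|y|)}$. So we can fix an integer $N\ge\|b\|/\sqrt\epsilon$ of polynomial bit length.

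Apply Algorithm 1 to $[NX,y]$, and let $U$ span the columns of $X_I$. Then $\|E\|_F^2$ is the optimal cost, and $V$ lies in the hyperplane $\{(Nx,\langle b,x\rangle)\}$. Hence
$$(y_i-\langle b,x_i\rangle)^2\le(1+\epsilon)\,\mathrm{dist}\big((Nx_i,y_i),V\big)^2\quad\text{for all }i.$$
Solving ordinary least squares outside each listed $T$ therefore gives a $(1+O(\epsilon))$-approximation within the time of Theorem 1, in any dimension.
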